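# Invariant-Feature Subspace Recovery Whenever It Is Possible

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain generalization seeks predictors that stay accurate in environments not seen during training. Wang et al. (2023) recover the subspace of invariant features from few environments when the latent features are Gaussian and coupled in a prescribed way. We keep their linear mixing, but allow any light-tailed distributions and any dependence between invariant and spurious features, with no genericity assumption. Our algorithm, **ISR-Sketch**, recovers the invariant-feature subspace exactly whenever the training environments determine it. It therefore needs the fewest environments possible on every instance. When the subspace is not determined, it returns exactly the features that are invariant in every model consistent with the data, and these give the minimax linear predictor. For a fixed number $d_s$ of spurious dimensions, exact recovery takes time linear in the ambient dimension and polynomial in the order of the moments used. The main tool is a new Bertini-type theorem: the solutions of the full problem correspond one-to-one with the solutions on a random projection to $O(d_s^2)$ dimensions, and are obtained from them by linear algebra. We also prove a polynomial finite-sample guarantee, and show that the dependence on $d_s$ cannot be polynomial unless NP = RP.

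## 1 Introduction

Domain generalization is the problem of learning, from a few training environments, a predictor that works in new ones. A common approach is to separate *invariant* features from *spurious* ones and to predict from the former (Arjovsky et al., 2019). Algorithms are compared by their *environment complexity*, the number of training environments they need when each supplies unlimited data. In the linear Gaussian model of Rosenfeld et al. (2021), with $d_c$ invariant and $d_s$ spurious dimensions, Invariant Risk Minimization needs $d_s+1$ environments. The Invariant-feature Subspace Recovery (ISR) algorithms of Wang et al. (2023) need between $2$ and $d_s+1$, and use only eigen-decompositions.

In practice ISR is run on the features of a trained network, where the dimension $d=d_c+d_s$ is large and few directions are removed. Such features are not Gaussian, and the spurious ones may depend on the invariant ones in any way. The eigenvectors then need not reveal the invariant subspace. What remains is a non-convex search over $d_cd_s$ parameters, for which general exact methods take time exponential in $d$. It is also unclear how to tell whether the available environments are enough. This leads to the following question.

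> *For arbitrary feature distributions, can an efficient algorithm recover the invariant-feature subspace as soon as the environments determine it?*

We show that the answer is yes for every fixed $d_s$, with an exponent of $d$ that does not grow with $d_s$.

| Algorithm | Latent features | Environments |
|---|---|---|
| ISR-Mean | Gaussian, independent given $y$ | $d_s+1$ |
| ISR-Cov | the same, with unequal variances | $2$ |
| ISR-Multiclass | Gaussian, independent given $y$, $k$ classes | $\lceil d_s/k\rceil+1$ |
| ISR-Regression | Gaussian, affinely coupled | $d_s+1$ |
| **ISR-Sketch** (Theorem 3) | **any light-tailed law, any dependence** | **the minimum for each instance** |

*Table 1: The guarantees of Wang et al. (2023) and of this paper.*

ISR-Sketch solves the problem on a random projection of dimension $\binom{d_s+2}{2}+d_s$ and lifts the answer to $\mathbb R^d$. The difficulty is that projecting can create false solutions, that is, invariant subspaces of the sketch that come from no invariant subspace of the data. We prove that a sketch of this size has none, whatever the distributions are (Theorem 2). The natural guess that $2d_s+1$ dimensions suffice for this extension property is false (Proposition 6).

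The algorithm handles classification and regression alike, and it never returns a spurious feature (Theorem 3). For typical non-Gaussian shifts it succeeds with two environments (Proposition 4). A variant works with polynomially many samples (Theorem 5).

## 2 Related Work

**Environment Complexity.** Besides the works above, Chen et al. (2022) recover the invariant predictor from $O(\log d_s)$ Gaussian environments with randomly perturbed covariances. They also note a two-moment method that needs $O(1)$ environments in that model. Li et al. (2023) allow nonlinear mixing, with conditionally independent latent coordinates and $d_s+1$ sufficiently different environments. Zhou et al. (2026) give a conditional hardness result for a one-dimensional invariant subspace. That is the opposite regime to ours.

**Distribution Matching.** Looking for a projection on which several distributions agree is the basis of stationary subspace analysis (von Bünau et al., 2009) and of conditionally invariant components (Gong et al., 2016). The closest formulation is that of Király et al. (2012), who recast the task as finding a linear subspace on which differences of cumulants vanish. We take this polynomial viewpoint from them. Their algorithm assumes generic cumulants and more distributions than dimensions.

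**Linear Subspaces in Varieties.** The least codimension of a subspace on which a form vanishes is its *slice rank*. Kazhdan and Polishchuk (2021) study the intersection of the subspaces that attain it. By Draisma (2019), slice rank at most $r$ can be tested on restrictions to a bounded number of variables, but the bound is not explicit and may depend on the degree. For $r=1$, Bertini's theorem gives three variables. Flavi et al. (2025) obtained fourteen variables for cubics with $r=2$. Theorem 2 gives $\binom{r+2}{2}$ variables for every $r$ and every degree, which is six in their case. Related results on coordinate restrictions of tensors of fixed order include Karam (2022), Briët and Castro-Silva (2024), and arXiv:2612.35562.

Solving on a random section and then lifting is the classical strategy for factoring polynomials (Kaltofen, 1985). It has also been used to find vanishing subspaces of codimension two and three for certain depth-three circuits (Sinha, 2022; Saraf and Shringi, 2025).

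## 3 Problem Setup

**Notation.** Subspaces are linear, and $P_L$ is the orthogonal projection onto $L$. We write $\partial_v$ for the derivative in direction $v$, and $\mathbb E_e$ for expectation in training environment $e\in[E]$. We assume $d_c,d_s\ge1$ and $E\ge 2$.

### 3.1 Data Model

The label $y$ is either one of $k$ classes, each of positive probability, or a real number. The input is
$$x=Az_c+Bz_e\in\mathbb R^d,\qquad z_c\in\mathbb R^{d_c},\quad z_e\in\mathbb R^{d_s},$$
where $[A,B]$ is an unknown invertible matrix. As in Wang et al. (2023), the learner is given $d_s$.

**Assumption 1.** The law of $(z_c,y)$ is the same in all environments.

**Assumption 2.** In each training environment, $\mathbb E_e\exp(\tau(|x|+|y|))<\infty$ for some $\tau>0$.

The law of $z_e$ given $(z_c,y)$ is otherwise arbitrary in each environment. All the data models of Wang et al. (2023) are special cases. The *invariant-feature subspace* is $U=\mathrm{Col}(B)^\perp$, and $P_Ux$ is an invertible linear function of $z_c$.

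### 3.2 Optimal Invariant Predictors

Call a subspace $L$ of codimension $d_s$ *consistent* if the law of $(P_Lx,y)$ is the same in all training environments. Let $U^*$ be the intersection of all consistent subspaces. We call $U$ *identifiable* if it is the only consistent subspace, or equivalently if $U^*=U$.

Consistency can be expressed through moments. Fix an order $m\ge1$. Let $\Psi_m$ be the set of class indicators for classification, and $\{1,y,\dots,y^m\}$ for regression. The *shift polynomials* are
$$f_{e,\psi}(w)=(\mathbb E_e-\mathbb E_1)\big[\psi(y)(1+w^\top x)^m\big],\qquad 2\le e\le E,\quad \psi\in\Psi_m. \tag{1}$$
Together they form a map $f:\mathbb R^d\to\mathbb R^q$ of degree at most $m$, where $q=(E-1)|\Psi_m|$. A subspace of codimension $d_s$ is *$m$-consistent* if $f$ vanishes on it. Let $U_m^*$ be the intersection of all $m$-consistent subspaces.

The *worst-case risk* of a predictor is the supremum of its risk over all models that reproduce the training laws, and over all environments of those models. We use squared loss, or cross-entropy with class weight vectors normalized to sum to zero.

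**Proposition 1 (Optimal Invariant Predictor).**

(a) A subspace is consistent if and only if it is the invariant-feature subspace of some model that reproduces the training laws.

(b) An affine predictor with weights in $U^*$ has worst-case risk equal to its training risk. Every other affine predictor has infinite worst-case risk.

(c) We have $U_1^*\subseteq U_2^*\subseteq\dots\subseteq U^*\subseteq U$, and there is a finite $m_0$ with $U_m^*=U^*$ for all $m\ge m_0$.

So $U^*$ is the best answer that the training data allow. For Gaussian classes, and for jointly Gaussian regression, one can take $m_0=2$.

**Cost Model.** Except in Section 4.2, each environment has infinite data. One *operation* is a real arithmetic operation or comparison, a Gaussian draw, the extraction of a real root of a univariate polynomial, or the reading of one moment. We use the following standard result (Renegar, 1992; Basu et al., 2006, Chapter 13).

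**Fact R.** Given a bounded number of polynomial equations and inequalities of degree at most $D\ge2$ in $\ell$ real unknowns, one can find a solution, or decide that there is none, in $D^{O(\ell)}$ operations.

## 4 Invariant-Feature Subspace Recovery by Sketching

### 4.1 ISR-Sketch

> **Algorithm 1: ISR-Sketch**
>
> **Input:** the training environments, $r=d_s$, and an order $m$.
>
> **I.** Draw a standard Gaussian matrix $G\in\mathbb R^{d\times n}$, where $n=\min\{d,\binom{r+2}{2}+r\}$, and put $\Lambda=\mathrm{Col}(G)$. If $f$ vanishes on a subspace of codimension $r-1$ in $\Lambda$, set $\hat U=\{0\}$ and go to IV. Otherwise set $\hat U=\mathbb R^d$.
>
> **II.** Draw a standard Gaussian $v\in\hat U$. Search for a subspace $L'$ of codimension $r$ in $\Lambda$ such that $f$ vanishes on $L'$ but not on $L'+\mathbb Rv$. If there is none, go to IV.
>
> **III.** Lift $L'$ to $L_m$ by (3), replace $\hat U$ by $\hat U\cap L_m$, and return to II.
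>
> **IV.** Fit an affine predictor on the features $P_{\hat U}x$.

**I. Sketch the Data.** The restriction of $f$ to $\Lambda$ involves only moments of $(G^\top x,y)$. The lift also uses
$$\nabla f_{e,\psi}(Gu)=m\,(\mathbb E_e-\mathbb E_1)\big[\psi(y)(1+u^\top G^\top x)^{m-1}x\big]. \tag{2}$$
The coefficients of (2) are differences of weighted means of $x$. For classification with $m=1$, they are the mean differences used by ISR-Multiclass. No $d$-dimensional moment tensor is formed.

**II. Solve the Problem in the Sketch.** This is the only non-convex step. It has $nr=O(r^3)$ unknowns regardless of $d$, and Fact R solves it globally. The vector $v$ directs the search to a solution that will shrink $\hat U$.

**III. Lift the Solution.** Put $L_0=\mathbb R^d$, and for $a=1,\dots,m$ let
$$L_a=\big\{w\in L_{a-1}:\ \partial_w\partial_c^{a-1}f(p)=0\ \text{ for all }p\in L',\ c\in L_{a-1}\cap\Lambda\big\}. \tag{3}$$
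These conditions are linear in $w$, and their coefficients come from (2). The later stages capture shifts that vanish to higher order along the invariant subspace, such as the variance shift used by ISR-Cov.

**IV. Train a Predictor.** This is a convex problem, as in the earlier ISR algorithms.

**Global Guarantee.** The next theorem says that the sketch neither loses nor creates solutions. Its size does not depend on $d$, on $q$ or on the degree of $f$.

**Theorem 2 (Sketching).** Let $f:\mathbb R^d\to\mathbb R^q$ be any polynomial map of degree at most $m$, with zero set $Z$. Let $\Lambda$ be spanned by $n\le d$ independent standard Gaussian vectors. With probability one, the following hold.

(a) Let $r\ge0$ and $n\ge\binom{r+2}{2}$. Every subspace $L'\subseteq Z\cap\Lambda$ of codimension $r$ in $\Lambda$ is contained in a subspace $L\subseteq Z$ of codimension at most $r$ in $\mathbb R^d$.

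(b) Let $r\ge1$ and $n\ge\binom{r+2}{2}+r$, and suppose that $Z$ contains no subspace of codimension less than $r$. Then $L\mapsto L\cap\Lambda$ is a bijection from the codimension-$r$ subspaces of $\mathbb R^d$ contained in $Z$ to the codimension-$r$ subspaces of $\Lambda$ contained in $Z$. Its inverse sends $L'$ to
$$\{v\in\mathbb R^d:\ L'+\mathbb Rv\subseteq Z\}=L_m. \tag{4}$$

The proof also works over $\mathbb C$. Hence a complex form of any degree has slice rank at most $r$ if and only if its restriction to a generic subspace of dimension $\binom{r+2}{2}$ does.

**Theorem 3 (ISR-Sketch).** Under Assumptions 1 and 2, for any training environments and any $m$, Algorithm 1 returns $\hat U=U_m^*$ with probability one. In particular:

(a) $\hat U\subseteq U$, so an output of dimension $d_c$ certifies exact recovery.

(b) For $m\ge m_0$, we have $\hat U=U$ if and only if $U$ is identifiable. Whether or not it is, minimizing the training risk in step IV minimizes the worst-case risk over all affine predictors.

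The subspace $\hat U$ is computed in $(m+1)^{O(d_s^3)}\,q\,d\,J^2$ operations, where $J\le d+1$ is the number of visits to step II (read as $1$ if there are none). If $U_m^*=U$, then $J=2$ and the cost is linear in $d$.

By (a), one need not know $m_0$ to recover an identifiable subspace: it suffices to increase $m$ until the output has dimension $d_c$.

**Environment Complexity.** By Proposition 1(a), no algorithm can be guaranteed to find $U$ unless it is identifiable. So along any sequence of environments, ISR-Sketch recovers $U$ as early as any algorithm for this model can. A standard dimension count shows that this typically happens at the second environment.

**Proposition 4 (Two Environments).** Let $E=2$ and $\binom{d_c+m-1}{m}\ge d\,d_c$. Suppose that the degree-$m$ part of one shift polynomial lies outside a certain Lebesgue-null subset of the forms that vanish on $U$. Then $U_m^*=U$.

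For example, third moments suffice when $(d_c+1)(d_c+2)\ge6d$.

### 4.2 Finite Samples

For a polynomial map $g$ and a subspace $L$, put $\|g\|_L^2=\mathbb E|g(P_L\xi)|^2$, where $\xi\sim\mathcal N(0,I_d)$. Let $\hat f$ be the empirical version of (1), computed from $N$ independent samples per environment.

The lift (3) builds $L^\perp$ out of the gradients of $f$ on the sketch. With noisy moments, we first take the span of such gradients and then search inside it. Put $r=d_s$ and $t=Cr$, for a large integer $C$ that depends only on $m$.

1. Draw standard Gaussian $G\in\mathbb R^{d\times(r+t)}$ and $\lambda_1,\dots,\lambda_t\in\mathbb R^q$, and put $\Lambda=\mathrm{Col}(G)$.
2. Let $W$ be the span of the vectors $\nabla(\lambda_i^\top\hat f)(p)$, for $i\le t$ and $p\in\Lambda$.
3. Return any $L$ of codimension $r$ with $L^\perp\subseteq W$ and $\|\hat f\|_L\le\omega/2$, where $\omega$ is the gap defined below.

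**Theorem 5 (Finite Samples).** Let Assumption 1 hold, and let $\mathbb E_e[\psi(y)^2(1+|x|)^{2m}]\le H$ for all $e$ and $\psi\in\Psi_m$, where $H\ge1$. Let $\varepsilon,\omega\in(0,1]$ be such that $\|f\|_L\ge\omega$ for every $L$ of codimension $d_s$ with $\|P_L-P_U\|\ge\varepsilon$. There is a constant $C'$, depending only on $m$, such that if
$$N\ge(dqH)^{C'}\,\omega^{-2m-2},$$
then with probability at least $0.9$ the procedure returns an $L$ with $\|P_L-P_U\|<\varepsilon$. It uses $Nq\,d^{O(m)}+F(d_s,m)$ operations, for some function $F$.

By compactness, such an $\omega$ exists for every $\varepsilon$ whenever $U_m^*=U$. None of the exponents of $d$, $q$, $H$ or $\omega$ depends on $d_s$.

### 4.3 Lower Bounds

**Proposition 6.**

(a) Unless NP = RP, no randomized polynomial-time algorithm recovers $U$ from the exact moments of every identifiable Gaussian instance when $d_s$ is part of the input.

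(b) For infinitely many $r$ there are a cubic $f$ and a sketch dimension $n=\Omega(r^{3/2})$ for which the conclusion of Theorem 2(a) fails with positive probability.

Part (a) adapts the link between slice rank and vertex cover used by Bläser et al. (2021).

## 5 Conclusion

With linear mixing and few spurious dimensions, exact recovery of the invariant features requires neither Gaussianity, nor independence, nor generic environments. Identifiability is enough, and it can be checked on a sketch whose size depends only on $d_s$. The results are theoretical, and we report no experiments. The factor $(m+1)^{O(d_s^3)}$ limits the method to small $d_s$, and the model does not allow the law of $(z_c,y)$ to shift. The best sketch dimension in Theorem 2(a) has order between $r^{3/2}$ and $r^2$, and we leave its exact order open.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

(a) In a model with invariant-feature subspace $L$, the vector $P_Lx$ is a fixed linear function of $z_c$, so $L$ is consistent. Conversely, let $L$ be consistent. Take the columns of $A$ and $B$ to be orthonormal bases of $L$ and $L^\perp$, and put $z_c=A^\top x$ and $z_e=B^\top x$.

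(b) A predictor with weights in $U^*$ is a function of $z_c$ in each of these models, so its risk never changes. Suppose instead that a weight vector lies outside some consistent $L$. Then some $s\in L^\perp$ is not orthogonal to that vector in regression, or to a difference of two class weight vectors in classification. Translating $x$ by $\tau s$ in environment 1 gives another environment of the model for $L$. Its risk is unbounded as $\tau$ ranges over $\mathbb R$.

(c) Separating homogeneous parts shows that $L$ is $m$-consistent exactly when the forms
$$w\mapsto(\mathbb E_e-\mathbb E_1)[\psi(y)(w^\top x)^j],\qquad j\le m,\quad \psi\in\Psi_m,$$
vanish on $L$. These families of forms increase with $m$ and vanish on every consistent subspace, which gives the inclusions. By Hilbert's basis theorem, their common zero set stops changing at some $m_0$. If all of them vanish on $L$, polarization shows that all joint moments of $(P_Lx,y)$ agree across environments. Under Assumption 2 the moments determine the law, so $L$ is consistent. ∎

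### A.2 Proof of Theorem 2

We use a standard fact about generic points. Let $F\subseteq\mathbb C$ be an algebraically closed field and $p\in\mathbb C^d$. The polynomials over $F$ that vanish at $p$ define an irreducible complex variety of dimension $\operatorname{trdeg}_FF(p)$. Consequently, a point of a variety defined over $F$ has transcendence degree at most the dimension of that variety. If the variety is irreducible and equality holds, then every polynomial over $F$ that vanishes at the point vanishes on the variety.

Let $K\subset\mathbb R$ be the field generated by the coefficients of $f$, and write $\Lambda=\mathrm{Col}(G)$. Since $K$ is countable, the entries of $G$ are almost surely algebraically independent over $K$. We use no other property of $G$, so the argument applies to all $r$ and $L'$ at once.

Fix a subspace $L'\subseteq Z\cap\Lambda$ of dimension $t=n-r$.

**Step 1: A chain of varieties.** After permuting the columns of $G$, we can write $G=[G_1,G_2]$ and $L'=\mathrm{Col}(Q)$, where $Q=G_1+G_2M$ and $M\in\mathbb R^{r\times t}$. Choose $T\in\mathbb R^{t\times t}$ with entries algebraically independent over $K(G,M)$, and put
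$$P=QT=[p_1,\dots,p_t].$$
Let $K_i$ be the algebraic closure in $\mathbb C$ of $K(p_1,\dots,p_{i-1})$. Let $Y_i\subseteq\mathbb C^d$ be the common zero set of all polynomials over $K_i$ that vanish on $L'$. Then
$$Y_1\supseteq Y_2\supseteq\dots\supseteq Y_t\supseteq L',$$
and $f$ vanishes on $Y_1$.

A polynomial $h$ over $K_i$ vanishes on $L'$ if and only if $h(p_i)=0$. Indeed, the coefficients of $u\mapsto h(Qu)$ are algebraic over the field generated by $K(G,M)$ and the first $i-1$ columns of $T$. The entries of the $i$-th column of $T$ are algebraically independent over that field. Hence $Y_i$ is irreducible, and
$$\dim Y_i=\operatorname{trdeg}_{K_i}K_i(p_i). \tag{5}$$
Put $\delta_i=d-\dim Y_i$. This sequence is non-decreasing.

**Step 2: The codimensions average at most $r$.** Since $G_1=PT^{-1}-G_2M$, we have $K(G,T)\subseteq K(P,G_2,M,T)$. Comparing transcendence degrees over $K$ gives
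$$dn+t^2\le\operatorname{trdeg}_KK(P)+dr+rt+t^2.$$
So $\operatorname{trdeg}_KK(P)\ge t(d-r)$. By (5),
$$\delta_1+\dots+\delta_t\le rt. \tag{6}$$

**Step 3: A repeated term is a linear subspace.** Suppose that $\delta_i=\delta_{i+1}$. By (5), the point $(p_i,p_{i+1})$ has transcendence degree $2\dim Y_i$ over $K_i$. It lies on $Y_i\times Y_i$, which is irreducible and has that dimension.

Let $h$ be a polynomial over $K_i$ that vanishes on $L'$. Then $h(p_i+p_{i+1})=0$, so $h(w+w')$ vanishes on $Y_i\times Y_i$. Thus $Y_i$ is closed under addition. It contains all positive integer multiples of each of its points, and hence, being Zariski closed, all complex multiples. So $Y_i$ is a complex linear subspace.

Both $K_i$ and $L'$ are stable under complex conjugation, so $Y_i$ is too. Therefore $Y_i$ is the complexification of a real subspace $L$ of codimension $\delta_i$, with $L'\subseteq L\subseteq Z$. The same conclusion is immediate if $\delta_i=0$.

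**Step 4: Proof of (a).** Suppose that $L'$ lies in no subspace of $Z$ of codimension at most $r$. By Step 3, $\delta_1\ge1$, and $\delta_{i+1}>\delta_i$ whenever $\delta_i\le r$. Hence $\delta_i\ge\min\{i,r+1\}$, and
$$\sum_i\delta_i\ge(r+1)t-\binom{r+1}{2}.$$
Since $t=n-r\ge\binom{r+1}{2}+1$, this contradicts (6).

**Step 5: Vanishing on $L'$ implies vanishing on $L$.** Now assume the hypotheses of (b), so that $t\ge\binom r2+2r+1$. Step 3 gives $\delta_i\ge\min\{i,r\}$. So at most $r-1$ terms are below $r$, and their total shortfall is at most $\binom r2$. By (6), at most $\binom r2$ terms exceed $r$. Therefore at least $r+2$ consecutive terms equal $r$.

Let $j$ be the first of these indices. By Step 3, $Y_j=\dots=Y_{j+r}$ is the complexification of a subspace $L$ of codimension $r$, with $L'\subseteq L\subseteq Z$. We claim:

> $(\star)$ For any $c_1,\dots,c_r\in\mathbb R$, a polynomial over $K(c_1,\dots,c_r)$ that vanishes on $L'$ vanishes on $L$.

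If not, each of $p_j,\dots,p_{j+r}$ lies on a proper subvariety of $Y_j$ defined over $K_j(c_1,\dots,c_r)$. Each then has transcendence degree at most $\dim L-1$ over that field. Using (5), we obtain the contradiction
$$(r+1)\dim L=\operatorname{trdeg}_{K_j}K_j(p_j,\dots,p_{j+r})\le r+(r+1)(\dim L-1).$$

Fix a complement of $L$ spanned by $r$ coordinate vectors, and let $\bar v$ be the representative of $v$ modulo $L$ in this complement. It has at most $r$ nonzero coordinates. So $(\star)$ applies to each component of $\partial_{\bar v}^af$, for every $v\in\mathbb R^d$ and every $a$.

**Step 6: The bijection.** By (a) applied with $r-1$, the set $Z\cap\Lambda$ contains no subspace of codimension less than $r$ in $\Lambda$. So every codimension-$r$ subspace in $Z$ meets $\Lambda$ in codimension exactly $r$, and the map in (b) is well defined. In particular $L\cap\Lambda=L'$ and $L+\Lambda=\mathbb R^d$. This proves surjectivity.

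Suppose that $L'+\mathbb Rv\subseteq Z$. We show by induction on $a$ that $\partial_{\bar v}^af=0$ on $L$. The case $a=0$ is clear. Write $v=u+\bar v$ with $u\in L$, and expand $\partial_v^a=(\partial_u+\partial_{\bar v})^a$. By the induction hypothesis, each term containing $\partial_u$ differentiates along $L$ a function that vanishes on $L$. So $\partial_v^af=\partial_{\bar v}^af$ on $L$. The left side vanishes on $L'$, and $(\star)$ completes the induction.

Taylor's formula now gives $L+\mathbb R\bar v\subseteq Z$. Since $Z$ has no subspace of codimension less than $r$, we get $\bar v=0$. Thus $L=\{v:L'+\mathbb Rv\subseteq Z\}$. Every subspace of $Z$ that contains $L'$ therefore lies in $L$, which proves injectivity.

**Step 7: The lift.** We show by induction on $a$ that $L\subseteq L_a$, and that every derivative of $f$ of order at most $a$, with directions in $L_a$, vanishes on $L$. The case $a=0$ is clear.

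Assume the claim for $a-1$. A derivative of order $a$ with directions in $L_{a-1}$ then vanishes on $L$ if one of its directions lies in $L$. It follows that $L\subseteq L_a$. It also follows that, on $L$, such derivatives depend only on their directions modulo $L$.

Let $w\in L_a$. Since $L+\Lambda=\mathbb R^d$ and $L\subseteq L_{a-1}$, some $c\in L_{a-1}\cap\Lambda$ is congruent to $w$ modulo $L$. On $L$ we then have
$$\partial_w^af=\partial_w\partial_c^{a-1}f=\partial_{\bar w}^af.$$
The middle expression vanishes on $L'$ by (3). By $(\star)$, all three vanish on $L$. Polarization gives the claim for all derivatives of order $a$, and the lower orders follow from $L_a\subseteq L_{a-1}$.

Finally, $f$ has degree at most $m$, so Taylor's formula at $0$ shows that $L_m\subseteq Z$. Since $L\subseteq L_m$, we conclude that $L_m=L$. ∎

Over $\mathbb C$, take $G$ with algebraically independent complex entries and omit the conjugation argument in Step 3.

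### A.3 Proof of Theorem 3

If $n=d$, the conclusions of Theorem 2 hold with no condition on $n$. Indeed, we can take $L=L'$, so that $(\star)$ is trivial, and Steps 6 and 7 apply. We may therefore use these conclusions in all cases.

**Correctness.** Suppose that $f$ vanishes on a subspace of codimension $r-1$. All hyperplanes of that subspace are $m$-consistent, so $U_m^*=\{0\}$. Its intersection with $\Lambda$ has codimension at most $r-1$ in $\Lambda$, so step I returns $\{0\}$.

Otherwise, Theorem 2(a) shows that step I sets $\hat U=\mathbb R^d$, and Theorem 2(b) applies. By (4), step II succeeds exactly when some $m$-consistent subspace omits $v$, that is, when $v\notin U_m^*$. Step III then intersects $\hat U$ with such a subspace. So $\hat U$ always contains $U_m^*$, and its dimension drops after each success.

If $\hat U\ne U_m^*$, then $v\notin U_m^*$ almost surely. The loop therefore ends with $\hat U=U_m^*$ after at most $d+1$ visits to step II. If $U$ is the only $m$-consistent subspace, it ends after two. Parts (a) and (b) now follow from Proposition 1.

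**Cost.** Write $L'=\mathrm{Col}\big(G(I-\Theta\Theta^\top)\big)$, where $\Theta\in\mathbb R^{n\times r}$ and $\Theta^\top\Theta=I$. Step II asks that all coefficients of $u\mapsto f(G(I-\Theta\Theta^\top)u)$ vanish, and that some coefficient of $(u,s)\mapsto f(G(I-\Theta\Theta^\top)u+sv)$ does not.

Summing squares turns these conditions into one equation and one inequality. They have degree at most $4m$ in $nr=O(r^3)$ unknowns. Forming them and applying Fact R takes $q(m+1)^{O(r^3)}$ operations. The test in step I is the same, with $r-1$ in place of $r$ and no inequality.

In step III, $L_a^\perp$ is spanned by $L_{a-1}^\perp$ and the coefficient vectors of the maps $(c,p)\mapsto\partial_c^{a-1}\nabla f_{e,\psi}(p)$. These are polynomials of degree less than $m$ in at most $2n$ variables, and they are computed from (2) in $qd(m+1)^{O(n)}$ operations. All their coefficient vectors lie in the $r$-dimensional space $L_m^\perp$, so elimination takes $O(rd)$ operations per vector.

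Finally, maintaining an orthonormal basis of $\hat U^\perp$ and drawing the vectors $v$ takes $O(J^2r^2d)$ operations in total. ∎

### A.4 Proof of Proposition 4

Let $\mathcal F$ be the space of forms of degree $m$ that vanish on $U$. For $1\le j\le\min\{d_c,d_s\}$, the subspaces $L$ of dimension $d_c$ with $\dim(L\cap U)=d_c-j$ form a manifold of dimension $j(d-j)$.

For such an $L$, restriction maps $\mathcal F$ onto the forms on $L$ that vanish on $L\cap U$. So the number of independent conditions imposed by vanishing on $L$ is
$$\binom{d_c+m-1}{m}-\binom{d_c-j+m-1}{m}\ \ge\ \frac{j}{d_c}\binom{d_c+m-1}{m}\ \ge\ jd\ >\ j(d-j).$$
The first inequality holds because $s\mapsto\binom{s+m-1}{m}$ is convex for $s\ge0$ and vanishes at $0$. The forms in $\mathcal F$ that vanish on some $L\ne U$ therefore make up a semialgebraic set of dimension less than $\dim\mathcal F$. Such a set is Lebesgue-null. ∎

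### A.5 Proof of Theorem 5

Write $a\lesssim b$ if $a\le(dqH)^{\kappa}b$ for some $\kappa$ that depends only on $m$. Since $d\ge2$, this absorbs all constants that depend on $m$. Write $\|g\|=\|g\|_{\mathbb R^d}$.

**Polynomial norms.** Let $g$ have degree at most $m$, and let $u,w\in L$. Expanding $g|_L$ in Hermite polynomials gives
$$\|\partial_ug\|_L\le\sqrt m\,|u|\,\|g\|_L,\qquad |g(w)|\lesssim(1+|w|)^m\|g\|_L. \tag{7}$$
Hence $\|g\circ T\|\lesssim\|g\|_L$ for every linear map $T:\mathbb R^d\to L$ with $\|T\|\lesssim1$. In particular $\|g\|_L\lesssim\|g\|$. The mean value theorem and (7) also give
$$\big|\,\|g\|_L-\|g\|_{\tilde L}\,\big|\lesssim\|g\|\,\|P_L-P_{\tilde L}\|. \tag{8}$$

The moment bound implies $\|f\|\lesssim1$ and $\mathbb E\|\hat f-f\|^2\lesssim1/N$. So $\zeta:=\|\hat f-f\|\lesssim N^{-1/2}$ with probability at least $0.99$.

**Random points of $U$ in the sketch.** Let $G_0$ consist of the first $r$ columns of $G$, and put $\Lambda_0=\mathrm{Col}(G_0)$. Let the columns of $S$ be an orthonormal basis of $U^\perp$. The projection onto $U$ along $\Lambda_0$ is
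$$\pi=I-G_0(S^\top G_0)^{-1}S^\top.$$
The matrix $S^\top G_0$ is standard Gaussian, and the norm of each row of its inverse is distributed as $1/|\mathcal N(0,1)|$. So $\|\pi\|\lesssim1$ with probability at least $0.99$.

Let $p_i$ be the image under $\pi$ of column $r+i$ of $G$. Then $p_i\in U\cap\Lambda$. Given $G_0$, these points are independent Gaussians with covariance $\pi\pi^\top\succeq\pi P_U\pi^\top=P_U$. Except with a further probability of $0.01$, we have $|p_i|,|\lambda_i|\lesssim1$ for all $i$.

**A quantitative form of $(\star)$.** We use the small-ball method (Mendelson, 2015). Condition on $G_0$. For $c\in\Lambda_0$ and $1\le a\le m$, put $h(\lambda,p)=\lambda^\top\partial_c^af(p)$. This is a polynomial of degree at most $m$ in a Gaussian vector. Since $\pi\pi^\top\succeq P_U$, the composition bound following (7) gives
$$\sigma^2:=\mathbb Eh^2=\mathbb E|\partial_c^af(p)|^2\gtrsim\|\partial_c^af\|_U^2.$$
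Gaussian hypercontractivity (Janson, 1997) gives $\mathbb Eh^4\le9^m\sigma^4$. By the Paley–Zygmund inequality, the event $\{h^2\ge\sigma^2/2\}$ has probability at least $9^{-m}/4$.

For fixed $a$ and $(\lambda,p)$, this event is described by one polynomial inequality of degree at most $2m$ in the $r$ coordinates of $c$. By Warren's bound (1968), any $M\ge r$ such polynomials have at most $O(mM/r)^r$ sign patterns. So these events form a class of VC dimension $O(r\log(m+1))$.

The ε-net theorem (Haussler and Welzl, 1987) states that for VC dimension $V$, a sample of size $O\big(\theta^{-1}(V\log(1/\theta)+\log(1/\delta))\big)$ meets every event of probability at least $\theta$, except with probability $\delta$. Take $\theta=9^{-m}/4$ and $\delta=0.01/m$. If $C$ is large enough, then with probability at least $0.99$,
$$\|\partial_c^af\|_U\lesssim\max_{i\le t}|\lambda_i^\top\partial_c^af(p_i)|\qquad\text{for all }c\in\Lambda_0,\ 1\le a\le m. \tag{9}$$
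We assume from now on that all the events above hold.

**The space $W$ nearly contains $U^\perp$.** Let $v\in W^\perp$ be a unit vector with $\eta=\operatorname{dist}(v,U)>0$. By the definition of $W$, each $\partial_v(\lambda_i^\top\hat f)$ vanishes on $\Lambda$. So $\|\partial_v(\lambda_i^\top f)\|_\Lambda\lesssim\zeta$.

Write $v=u+sc$, where $u=\pi v$, the vector $c\in\Lambda_0$ has unit length, and $s\ge\eta$. Put $\alpha_a=\|\partial_c^af\|_U$, so that $\alpha_0=0$. We have
$$s\,\partial_c^af=\partial_c^{a-1}\partial_vf-\partial_u\partial_c^{a-1}f.$$
Multiply by $\lambda_i^\top$ and evaluate at $p_i$. Since $c,p_i\in\Lambda$, the first term on the right is $\lesssim\zeta$ by (7). Since $u,p_i\in U$, the second is $\lesssim\alpha_{a-1}$. So (9) gives $\eta\alpha_a\lesssim\zeta+\alpha_{a-1}$. Hence $\alpha_a\lesssim\zeta/\eta^m$ for all $a\le m$.

Each $w\in U+\mathbb Rc$ has the form $\pi w+\tau c$, with $|\pi w|,|\tau|\lesssim|w|$. Taylor's formula in direction $c$, together with (7), therefore shows that $\|f\|_L\lesssim\zeta/\eta^m$ for every subspace $L\subseteq U+\mathbb Rc$.

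Choose such an $L$ of dimension $d_c$ that contains the nonzero vector $P_{U^\perp}c$. Then $\|P_L-P_U\|=1\ge\varepsilon$, so $\omega\lesssim\zeta/\eta^m$. Since $v$ was arbitrary,
$$\eta_0:=\|P_{W^\perp}P_{U^\perp}\|=\|P_{U^\perp}P_{W^\perp}\|\lesssim(\zeta/\omega)^{1/m}.$$

**Conclusion.** For $C'$ large enough, the sample size makes both $\zeta$ and $\eta_0$ smaller than $\omega$ by any required power of $dqH$. Put $\tilde L=(P_WU^\perp)^\perp$. It has codimension $r$ and satisfies $\tilde L^\perp\subseteq W$ and $\|P_{\tilde L}-P_U\|\le\eta_0$. By (8), $\|\hat f\|_{\tilde L}\lesssim\zeta+\eta_0$, so $\|\hat f\|_{\tilde L}\le\omega/2$ and the search is feasible.

Any returned $L$ satisfies $\|f\|_L\le\omega/2+\|\hat f-f\|_L<\omega$. By the definition of $\omega$, this forces $\|P_L-P_U\|<\varepsilon$.

**Cost.** We have $\dim W\le t\binom{r+t+m-1}{m-1}$, which depends only on $r$ and $m$. Represent $L^\perp$ by an orthonormal $r$-frame in $W$. Then $\|\hat f\|_L^2$ is a polynomial of degree at most $4m$ in $r\dim W$ unknowns. It is formed in $Nq\,d^{O(m)}$ operations, and Fact R completes the search. ∎

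### A.6 Proof of Proposition 6

(a) Given a graph on $[d]$, take one environment $\mathcal N(0,I)$. For each edge $\{i,j\}$, take one more environment $\mathcal N\big(0,I+\tfrac12(e_ie_j^\top+e_je_i^\top)\big)$. Let $y$ be independent of $x$. The environments agree on a subspace $L$ exactly when $w_iw_j$ vanishes on $L$ for every edge. This means that the coordinates that are not identically zero on $L$ form an independent set.

Now take a 3-CNF formula with $M$ clauses. Create one vertex for each clause and each assignment to its variables that satisfies it, and join vertices whose assignments conflict. Independent sets have size at most $M$, and those of size $M$ correspond bijectively to satisfying assignments.

Put $d_c=M$. If the formula has exactly one satisfying assignment, then there is exactly one consistent subspace, and its support reveals that assignment. A randomized polynomial-time algorithm for finding unique satisfying assignments implies NP = RP (Valiant and Vazirani, 1986).

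(b) On $\mathbb R^s\times\mathrm{Sym}_s$, let $f(u,\Sigma)=u^\top\Sigma u$. For large $s$, put
$$a=\lfloor\sqrt s\rfloor,\qquad r=s+\binom a2-1,\qquad n=as-\binom a2-1.$$
Then $n=\Omega(r^{3/2})$ and $n\ge r+a$.

For a subspace $\Gamma\subseteq\mathbb R^s$ of dimension $a$, let
$$L_\Gamma=\{(u,\Sigma):u\in\Gamma,\ \Sigma|_{\Gamma\times\Gamma}=0\}.$$
This subspace lies in $Z$ and has codimension $r+1$.

Conversely, suppose that a subspace $L\subseteq Z$ projects onto a subspace $\Gamma'\subseteq\mathbb R^s$ of dimension $a'\ge a$. If $(0,\Sigma)$ and $(u,\Sigma')$ lie in $L$, then $u^\top\Sigma u=f(u,\Sigma+\Sigma')-f(u,\Sigma')=0$. So $\Sigma$ vanishes on $\Gamma'\times\Gamma'$, and $L$ has codimension at least $s+\binom{a'}2\ge r+1$.

Consider the complex pairs $(\Sigma_0,\Lambda)$ in which $\Sigma_0\ne0$ is symmetric of rank at most $a$, and $\Lambda$ is an $n$-dimensional subspace of the hyperplane $\{(u,\Sigma):\operatorname{tr}(\Sigma\Sigma_0)=0\}$. They form an irreducible variety whose real points are Zariski dense. The symmetric matrices of rank at most $a$ form a cone of dimension $n+1$, so any $n$ homogeneous linear equations have a nonzero solution in it. Hence every $\Lambda$ occurs in some pair.

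For a generic pair, $\Gamma=\mathrm{Col}(\Sigma_0)$ has dimension $a$, and $L_\Gamma$ has codimension $r$ in the hyperplane. So $L_\Gamma\cap\Lambda$ has codimension $r$ in $\Lambda$. Since $n-r\ge a$, it projects onto $\Gamma$. By the converse above, for a real generic pair it lies in no subspace of $Z$ of codimension at most $r$.

The map $(\Sigma_0,\Lambda)\mapsto\Lambda$ is dominant, so it is a submersion at some real generic pair. The conclusion of Theorem 2(a) therefore fails on a nonempty open set of real subspaces $\Lambda$, and such a set has positive probability. ∎
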